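# Communication barriers to seeking the optimal Nash equilibrium of aggregative games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far a distributed scheme can go in selecting the socially optimal Nash equilibrium of a monotone aggregative game. Each player knows its own cost function exactly and has unlimited computing power, the social cost is public, and the players exchange finite strings of any length forever. For $N\ge2$ players with strategies in $\mathbb R^m$, $m\ge3$, we prove two lower bounds for all protocols with measurable rules, randomized or not. First, for a strongly convex social cost, the optimal equilibrium can be reached in the limit but at no guaranteed rate, even with a game-dependent constant. Second, for a nonconstant convex real-analytic social cost that has a minimizer, convergence to an optimal equilibrium can be guaranteed if and only if the cost is strictly convex. In the hard games, all costs are smooth, all but one are quadratic, and an exact equilibrium can be played without communication. Measurability cannot simply be dropped: for deterministic protocols with arbitrary rules, both lower bounds are independent of the usual axioms of set theory (ZFC).

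## I. Introduction

Let $N\ge2$ players choose strategies $x_1,\dots,x_N\in\mathbb R^m$ with average $\bar x$. Player $i$ has a private cost $f_i(x_i,\bar x)$ and, given the other strategies, solves

$$\min_{x_i\in\mathbb R^m} f_i\Big(x_i,\tfrac1N x_i+\tfrac1N\sum_{j\ne i}x_j\Big).\tag{$P_a$}$$

Write $X^*$ for the set of Nash equilibria (NE). A social cost $g:\mathbb R^{mN}\to\mathbb R$ ranks them, which leads to the optimal NE problem

$$\min_{\mathbf x\in X^*} g(\mathbf x),\tag{$P_b$}$$

with solution set $X^{\rm opt}$. We ask when the players can converge to a point of $X^{\rm opt}$ by talking to one another, and how fast.

Ma, Lei, Yi and Chen [1] treat this problem for monotone games and $g=\sum_i g_i(x_i,\bar x)$. Their algorithm combines Tikhonov regularization with average tracking, and their main theorem asserts convergence when $g$ is strongly convex. It gives no rate, and their conclusion proposes relaxing strong convexity to convexity. That relaxation matters in applications: the load-leveling cost $\|\bar x\|^2$, for example, is not strictly convex.

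To our knowledge, related work obtains neither improvement without further conditions. The distributed methods of [2] assume strong convexity and give rates for the consensus errors. The centralized methods of [3], [4] give rates for gap functions. For a merely convex cost on a bounded strategy set, [4] shows that accumulation points are optimal. Convergence of the whole sequence is proved in [5] under growth or summability conditions on the lower-level problem.

On the negative side, the closest result is that of Zhang, Chen, Xu and Zhang [6]. They show that no zero-respecting first-order method approximates the optimal value of every convex simple bilevel problem within a prescribed number of iterations. Bolte and Pauwels [7] use nested convex sets to build counterexamples for particular methods, including a Tikhonov path of infinite length.

However, an oracle lower bound works by hiding part of a function, and a player's cost need not be hidden from that player. It may inspect the whole function, compute exact best-response sets, and send any summary it likes. The appropriate model is that of communication complexity, used for convex optimization in [8] and for NE seeking in [9]. Those works count the bits needed for a finite task. We let the conversation last forever and study its limit.

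For every $N\ge2$ and $m\ge3$, we obtain the following results.

1. For a strongly convex $g$, no measurable protocol has a convergence rate (Theorem 1).
2. If a nonconstant convex $g$ is minimized exactly on an affine subspace of positive dimension, every measurable protocol fails to converge to an optimal NE in some game (Theorem 2). Among nonconstant convex quadratic costs that are bounded below, the strong convexity assumed in [1] is therefore necessary and sufficient (Corollary 1).
3. For deterministic protocols with arbitrary rules, both barriers disappear under the continuum hypothesis, and both persist in another model of ZFC (Theorem 3).

The main new step is a family of monotone aggregative games in which the optimal NE reveals where one player's private number occurs in another player's private list. The remaining tools are classical. Lusin's theorem and the Baire category argument come from descriptive set theory [10]. The protocol under the continuum hypothesis combines identification by enumeration [11] with the well-ordering idea used in [12], and the other model of ZFC is supplied by Miller [13]. An independence result of a similar flavor is known in learning theory [14].

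Section II states the assumptions and the communication model. Section III constructs the games and proves the theorems. Section IV works out a charging example, and Section V concludes.

*Notations.* We write $\mathbf x=(x_1,\dots,x_N)$ and call $x_i$ its $i$th block. The norm is Euclidean. The symbols $\nabla_1f_i$ and $\nabla_2f_i$ denote the gradients in the two arguments of $f_i$. The projection of a number $s$ onto $[p,q]$ is $[s]_p^q$, and $2^{-\infty}=0$.

## II. Standing Assumptions

Let $F_i=\nabla_1f_i+\frac1N\nabla_2f_i$ and $F(\mathbf x)=(F_i(x_i,\bar x))_{i=1}^N$. By a *game* we mean a tuple $(f_1,\dots,f_N)$ satisfying the following conditions, which follow [1].

**Assumption 1.**

(a) Each $f_i$ belongs to $C^1(\mathbb R^{2m})$, and the objective in $(P_a)$ is convex in $x_i$.

(b) Each $F_i$ is Lipschitz continuous, and $F$ is monotone.

(c) $X^*$ is nonempty.

Then $X^*=\{\mathbf x:F(\mathbf x)=0\}$, and this set is closed and convex. The social cost is fixed and known to everyone, which only makes the lower bounds stronger.

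**Assumption 2.** The function $g$ is convex and nonconstant, and its set of minimizers is a nonempty affine subspace. We denote the direction of this subspace by $K$.

A strictly convex function with a minimizer satisfies Assumption 2 with $K=\{0\}$.

**Lemma 1.**

(a) Under Assumption 2, $g(\mathbf x+\mathbf z)=g(\mathbf x)$ for all $\mathbf z\in K$, and the restriction of $g$ to $K^\perp$ has bounded sublevel sets.

(b) A nonconstant convex real-analytic $g$ with a minimizer satisfies Assumption 2. It is strictly convex if and only if $K=\{0\}$.

*Proof.* Suppose that a finite convex $g$ is constant on a line $\mathbf y+\mathbb R\mathbf z$. Then, for every $\mathbf x$,

$$g(\mathbf x+\mathbf z)=\lim_{\lambda\downarrow0}g\big((1-\lambda)\mathbf x+\lambda(\mathbf y+\mathbf z/\lambda)\big)\le g(\mathbf x).$$

The same holds for $-\mathbf z$, so $g$ is constant on every parallel line. This proves the invariance in (a). The restriction to $K^\perp$ is convex and has exactly one minimizer, so its sublevel sets are bounded.

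For (b), suppose that $g$ is affine on a segment. By analyticity it is affine on the whole line, and being bounded below it is constant there. Hence the minimizers form an affine subspace, and the direction of any such segment lies in $K$. ∎

We next specify what the players may do.

**Definition 1.** A *protocol* uses a public board, initially empty, and a public seed $\omega$, uniform on $[0,1]$.

- In each step, every player $i$ writes a finite binary string on the board. The string is a function of $f_i$, the board and $\omega$.
- After each step, the board and $\omega$ determine whether the current round ends. In every game, almost surely, each round has finitely many steps.
- When round $k$ ends, player $i$ plays a strategy $x_i^k$, again a function of $f_i$, the board and $\omega$.

The protocol is *deterministic* if it ignores $\omega$. It is *measurable* if all these functions are Borel, where $C^1(\mathbb R^{2m})$ has the topology of locally uniform convergence of values and gradients.

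Players learn about each other only through the board, which can simulate any communication graph. There is no bound on message length, memory or local computation. Some restriction on messages is needed, since one exact real number can encode a whole cost function. Remark 1 below covers the real-valued messages used in [1].

A set $A\subset\mathbb R$ is *perfectly meager* if $A\cap P$ is meager in $P$ for every perfect set $P$. For nonmeasurable protocols we will use the following hypothesis.

> **(PM)** Every perfectly meager set has cardinality smaller than the continuum.

Miller [13] proved that in the iterated perfect set model, where the continuum is $\aleph_2$, every perfectly meager set has cardinality at most $\aleph_1$. Thus (PM) is consistent with ZFC if ZFC is consistent. Our results on measurable protocols do not use it.

## III. Hard Games and Main Results

Throughout this section, $N\ge2$ and $m\ge3$. We first choose coordinates adapted to $g$. Given orthonormal vectors $e_1,e_2,u\in\mathbb R^m$, put

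$$\xi(\mathbf x)=e_1^Tx_1,\qquad \zeta(\mathbf x)=e_2^Tx_1,\qquad \tau(\mathbf x)=u^T\sum_{i\ge2}x_i,\qquad \pi=(\xi,\zeta,\tau).$$

Player 1 controls $\xi$ and $\zeta$, and its cost can depend on $\tau$ through the aggregate. The following lemma is proved in the Appendix.

**Lemma 2.** Let Assumption 2 hold. After renumbering the players, there are orthonormal $e_1,e_2,u$ and subspaces $V_0,\dots,V_N$ of $\mathbb R^m$, with $V_1=\operatorname{span}(e_1,e_2)$, such that

$$\mathcal V=\Big\{\mathbf x:\ x_i\in V_i\text{ for }1\le i\le N,\ \ \sum_i x_i\in V_0\Big\}$$

has the following properties.

(a) $\pi(\mathcal V)=\mathbb R^3$.

(b) If $\mathbf z\in K\cap\mathcal V$ and $\xi(\mathbf z)=\tau(\mathbf z)=0$, then $\mathbf z=0$.

(c) If $K\ne\{0\}$, some $\mathbf d\in K\cap\mathcal V$ has $\pi(\mathbf d)=(1,0,0)$.

Fix these objects, and choose $\mathbf w,\mathbf w'\in\mathcal V$ with $\pi(\mathbf w)=(0,0,1)$ and $\pi(\mathbf w')=(0,1,0)$. Let

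$$Z=\{\mathbf x\in\mathcal V:\ |\xi(\mathbf x)|\le1,\ 0\le\tau(\mathbf x)\le1\}.$$

By Lemma 2(b), a point of $\mathcal V$ is determined linearly by $\xi$, $\tau$ and its projection onto $K^\perp$. By Lemma 1(a), $g$ therefore has bounded sublevel sets on $Z$. So we can fix $R>0$ such that

$$g(\mathbf x)>\max_{0\le t\le1}g(t\mathbf w)\qquad\text{whenever }\mathbf x\in Z\text{ and }\zeta(\mathbf x)\ge R.\tag{1}$$

For $j\in\{0,1,\dots\}$ define

$$\ell_j(\xi,\zeta)=R+1-2^{-j}\,\frac{3+(-1)^j\xi}{4}-\zeta,\qquad \ell_\infty(\xi,\zeta)=R+1-\zeta .$$

The lines $\ell_j=0$ rise toward a horizontal line while tilting alternately left and right. For $|\xi|\le1$, the term $2^{-j}(3+(-1)^j\xi)/4$ lies in $[2^{-j-1},2^{-j}]$. Hence

$$\ell_0\le\ell_1\le\dots\le\ell_\infty\le\ell_0+1\qquad\text{for }|\xi|\le1.\tag{2}$$

Let $\chi(s)=e^{-1/s}$ for $s>0$ and $\chi(s)=0$ otherwise. Let $\theta$ vanish on $(-\infty,0]$ and satisfy $\theta''=\chi$. Then $\theta$ is smooth, convex, and positive exactly on $(0,\infty)$.

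The private datum of player 1 is a list $a=(a_0,a_1,\dots)$ of numbers in $[0,1]$. The other players share a private number $t\in[0,1]$. Put

$$J=J_a(t)=\min\{j:a_j=t\},\qquad b_j(\tau)=\prod_{l<j}\sin(\tau-a_l),$$

with $\min\emptyset=\infty$ and $b_0=1$. Then $|b_j|\le1$ and $|b_j'|\le j$, and $b_j(t)\ne0$ exactly when $j\le J$. Define

$$\psi_a(\xi,\zeta,\tau)=\theta(\xi-1)+\theta(-\xi-1)+\frac1{24}\sum_{j\ge0}2^{-j}\Big[b_j^2\,\theta(\ell_j)+(1-b_j^2)\,\theta(\ell_j-1)\Big].\tag{3}$$

Thus the signal $\tau$ switches the constraint $\ell_j\le0$ on or off. The terms $\theta(\ell_j-1)$ serve to keep the game globally monotone and Lipschitz.

Let $\Pi_i$ be the orthogonal projection onto $V_i^\perp$. The game $\Gamma(a,t)$ has the costs

$$\begin{aligned}
f_1(x_1,\beta)&=\tfrac12\|\Pi_1x_1\|^2+\tfrac12\|N\Pi_0\beta\|^2+\psi_a\big(e_1^Tx_1,\ e_2^Tx_1,\ u^T(N\beta-x_1)\big),\\
f_i(x_i,\beta)&=\tfrac12\|\Pi_ix_i\|^2+\tfrac12\|N\Pi_0\beta\|^2+\tfrac12(Nu^T\beta-t)^2,\qquad i\ge2.
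\end{aligned}$$

Note that $f_1$ does not depend on $t$, and the other costs do not depend on $a$.

**Proposition 1.** Let Assumption 2 hold.

(a) $\Gamma(a,t)$ has $C^\infty$ costs and satisfies Assumption 1, with Lipschitz constants bounded in terms of $N$ alone.

(b) Its equilibrium set is

$$X^*=\{\mathbf x\in\mathcal V:\ \tau=t,\ |\xi|\le1,\ \ell_J\le0\}.$$

The equilibrium $\mathbf x^\circ=(R+1)\mathbf w'+t\mathbf w$ can be played without communication.

(c) $X^{\rm opt}$ is nonempty and lies in a bounded set independent of $(a,t)$. Every $\mathbf x\in X^{\rm opt}$ satisfies

$$R+1-2^{-J}\le\zeta(\mathbf x)\le R+1-2^{-J-1}.\tag{4}$$

(d) If $K\ne\{0\}$ and $J<\infty$, every $\mathbf x\in X^{\rm opt}$ satisfies $\xi(\mathbf x)=(-1)^J$.

*Proof.* First we show smoothness and Lipschitz continuity. The $n$th derivative of $b_j^2$ is bounded by $(2j)^n$. So (3) converges locally uniformly with all its derivatives, and the costs are smooth. Differentiation gives

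$$\begin{aligned}
F_1(x_1,\beta)&=\Pi_1x_1+N\Pi_0\beta+(\partial_\xi\psi_a)e_1+(\partial_\zeta\psi_a)e_2,\\
F_i(x_i,\beta)&=\Pi_ix_i+N\Pi_0\beta+(Nu^T\beta-t)u,\qquad i\ge2,
\end{aligned}\tag{5}$$

because the two terms containing $\partial_\tau\psi_a$ cancel. Since $\chi$ is nondecreasing,

$$0\le\theta'(s)-\theta'(s-1)\le\chi(s)\le1.\tag{6}$$

It follows that the first derivatives of $\partial_\xi\psi_a$ and $\partial_\zeta\psi_a$ are bounded by an absolute constant. This gives the Lipschitz bounds.

Next we show monotonicity. Fix a direction $\mathbf z$, and put

$$q(\mathbf z)=\sum_{i=1}^N\|\Pi_iz_i\|^2+\Big\|\Pi_0\sum_iz_i\Big\|^2,\qquad \nu=u^Tz_1,\qquad \delta=\tau(\mathbf z).$$

Since $u\perp V_1$, we have $q(\mathbf z)\ge\nu^2$. The affine terms in (5) contribute $q(\mathbf z)+(\nu+\delta)\delta$ to $\mathbf z^T\nabla F(\mathbf x)\mathbf z$. The first two terms of (3) contribute a nonnegative amount. Let $\lambda$ be the derivative of $\ell_j$ along $\mathbf z$. The $j$th bracket in (3) contributes

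$$\big[b_j^2\chi(\ell_j)+(1-b_j^2)\chi(\ell_j-1)\big]\lambda^2+2b_jb_j'\big[\theta'(\ell_j)-\theta'(\ell_j-1)\big]\lambda\delta .$$

By (6), this is at least

$$\chi(\ell_j)\big(b_j^2\lambda^2-2|b_jb_j'\lambda\delta|\big)\ge-(b_j')^2\delta^2\ge-j^2\delta^2 .$$

Since $\sum_jj^22^{-j}=6$, we obtain

$$\mathbf z^T\nabla F(\mathbf x)\mathbf z\ \ge\ q(\mathbf z)+\nu\delta+\tfrac34\delta^2\ \ge\ \tfrac12q(\mathbf z)+\tfrac12(\nu+\delta)^2+\tfrac14\delta^2 .\tag{7}$$

Thus $F$ is monotone. In particular, each player's objective is convex in its own strategy.

Thirdly, we identify the equilibria. The function $\psi_a(\cdot,\cdot,t)$ is convex and nonnegative. By (2), its zero set is $\{|\xi|\le1,\ \ell_J\le0\}$, which contains $(0,R+1)$. For $\mathbf x\in\mathcal V$ with $\tau(\mathbf x)=t$, formula (5) shows that $F(\mathbf x)=0$ exactly when $(\xi,\zeta)$ belongs to this zero set. In particular, $F(\mathbf x^\circ)=0$.

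Conversely, let $F(\mathbf x)=0$. Integrating (7) along the segment from $\mathbf x^\circ$ to $\mathbf x$ gives $q(\mathbf x-\mathbf x^\circ)=0$ and $\tau(\mathbf x-\mathbf x^\circ)=0$. Hence $\mathbf x\in\mathcal V$ and $\tau(\mathbf x)=t$. Finally, $x_1^\circ=(R+1)e_2$, and every other player knows $t$. This proves (a) and (b).

For (c), $X^*$ is a closed subset of $Z$ containing $\mathbf x^\circ$, and $g$ has bounded sublevel sets on $Z$. This gives existence and the uniform bound. Let $\mathbf x$ be optimal, and suppose that $\ell_J<0$ at $\mathbf x$. A short move toward $t\mathbf w$ then stays in $X^*$. Since $\zeta(\mathbf x)\ge R$, this move strictly decreases $g$, by (1) and convexity. Therefore $\ell_J=0$ at every optimal point, which implies (4).

For (d), suppose that an optimal $\mathbf x$ has $\xi(\mathbf x)\ne(-1)^J$. Add a multiple of $\mathbf d$ so that $\xi=(-1)^J$. The new point is an equilibrium with the same social cost and with $\ell_J<0$. This contradicts the preceding paragraph. ∎

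The messages may depend on $t$ in a highly discontinuous way. The next result finds a set of values of $t$ on which this does not help. The set is chosen from the rules of players $2,\dots,N$ alone, and the list $a$ is chosen afterward. Recall that a space is *Baire* if countable intersections of dense open sets are dense.

**Proposition 2.** Fix a protocol. Assume either that it is measurable, or that it is deterministic and (PM) holds. Then there are a set $Y\subset[0,1]$ with a separable metrizable topology and a list $a$ of distinct points of $Y$ such that:

(a) $Y$ is a nonempty Baire space without isolated points;

(b) each of $\{a_0,a_2,\dots\}$ and $\{a_1,a_3,\dots\}$ is dense in $Y$;

(c) for every $k$ and every bounded Borel function $h$, the expectation $\mathbb E\,h(x_1^k)$ in $\Gamma(a,t)$ is continuous in $t\in Y$.

*Proof.* There are countably many possible boards $H$. Let $M_H(t,\omega)$ be the tuple of strings that players $2,\dots,N$ write when they see $H$. It takes values in a countable set and does not depend on $a$. We first find $Y$ satisfying (a) such that, for all $H$ and all $t\in Y$,

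$$\mathbb P\big(M_H(t',\omega)\ne M_H(t,\omega)\big)\to0\qquad\text{as }t'\to t\text{ in }Y.\tag{8}$$

Suppose that the protocol is measurable. Random tuples of strings, up to null sets, form a separable metric space under the distance $\mathbb P(M\ne M')$. The map $t\mapsto M_H(t,\cdot)$ into this space is Borel, because its distance to any fixed element is Borel by Fubini's theorem. By Lusin's theorem, each such map is continuous on a compact subset of $[0,1]$ whose complement has arbitrarily small measure. Choose these measures to have sum less than one. The intersection of the compact sets is then uncountable, so it contains a nonempty perfect set $Y$. With its usual topology, $Y$ satisfies (a) and (8).

Suppose instead that the protocol is deterministic and (PM) holds. Let $\phi(t)\in\mathbb N^{\mathbb N}$ list the digits of a binary expansion of $t$ together with integer codes of all the $M_H(t)$. Identify $\mathbb N^{\mathbb N}$ homeomorphically with the irrational numbers. Since $\phi$ is injective, $A=\phi([0,1])$ has the cardinality of the continuum. By (PM), $A\cap P$ is nonmeager in some perfect set $P$.

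Let $W$ be the union of all relatively open subsets of $P$ in which $A$ is meager. Using a countable base, we see that $A\cap W$ is meager. The boundary of $W$ in $P$ is nowhere dense, so $U=P\setminus\overline W$ is nonempty. The set $A$ is nonmeager in every nonempty open subset of $U$. Hence $A\cap U$ is dense in $U$, has no isolated points, and is a Baire space. Give $Y=\phi^{-1}(A\cap U)$ the topology that makes $\phi$ a homeomorphism. Each $M_H$ is a coordinate of $\phi$, so it is locally constant on $Y$, and (8) holds.

In both cases, let $B_0,B_1,\dots$ be a base of nonempty open sets of $Y$. Each is infinite, so we can choose $a_{2n},a_{2n+1}\in B_n$ with all the points distinct. This gives (b).

For (c), fix $t\in Y$, $k$ and $\epsilon>0$. Choose a finite set $\mathcal H$ of boards such that, with probability at least $1-\epsilon$, every board seen through round $k$ in $\Gamma(a,t)$ belongs to $\mathcal H$. By (8), for $t'$ near $t$, we have $M_H(t',\omega)=M_H(t,\omega)$ for all $H\in\mathcal H$ with probability at least $1-\epsilon$. Player 1 has the same cost in both games. On the intersection of the two events, induction on the steps shows that the two runs produce the same boards through round $k$, and hence the same $x_1^k$. The two expectations thus differ by at most $4\epsilon\sup|h|$. ∎

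For this list, $J_a(a_j)=j$. Since $Y$ has no isolated points, every $a_j$ is the limit in $Y$ of a subsequence $a_l$ with $l\to\infty$.

The first theorem includes the strongly convex setting of [1]. The optimal NE is then unique, and we denote it by $\mathbf x^*$. We measure the error by

$$\varepsilon_k=\mathbb E\min\{1,\|\mathbf x^k-\mathbf x^*\|\}.$$

**Theorem 1.** Let $N\ge2$ and $m\ge3$, and let $g$ be strictly convex with a minimizer. For every measurable protocol there is a list $a$ such that, among the games $\Gamma(a,t)$:

(1) $\sup_t\varepsilon_k\ge\frac14$ for every round $k$;

(2) for every positive sequence $r_k\to0$, some $t$ satisfies $\limsup_k\varepsilon_k/r_k=\infty$.

Since a round may contain any finite, data-dependent amount of communication, part (1) also rules out stopping with a guaranteed error below $\frac14$.

*Proof.* Take $Y$ and $a$ from Proposition 2. In $\Gamma(a,t)$, put

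$$z(t)=\zeta(\mathbf x^*),\qquad \varphi_k(t)=\mathbb E\,[\zeta(\mathbf x^k)]_R^{R+1}.$$

Each $\varphi_k$ is continuous on $Y$. By (4), $z(t)\in[R,R+1]$, so $|\varphi_k(t)-z(t)|\le\varepsilon_k(t)$. Also by (4),

$$z(a_j)\le R+1-2^{-j-1},\qquad \lim_{l\to\infty}z(a_l)=R+1.\tag{9}$$

(1) Along a subsequence $a_l\to a_0$, we have $\varphi_k(a_l)\to\varphi_k(a_0)$. By (9), $z(a_l)-z(a_0)$ has a limit of at least $\frac12$. Hence $2\sup_t\varepsilon_k(t)\ge\frac12$.

(2) Suppose that $\sup_k\varepsilon_k(t)/r_k<\infty$ for every $t\in Y$. Then the closed sets

$$A_n=\{t\in Y:\ |\varphi_k(t)-\varphi_l(t)|\le n(r_k+r_l)\text{ for all }k,l\}$$

cover $Y$. Since $Y$ is Baire, some $A_n$ contains a nonempty open set $U$. Letting $l\to\infty$ gives $|\varphi_k-z|\le nr_k$ on $U$. So $z$ is a uniform limit of continuous functions there, and is continuous on $U$. But $U$ contains some $a_j$, and (9) shows that $z$ is discontinuous at $a_j$. This is a contradiction. ∎

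The second theorem shows that convergence itself is lost once $g$ is minimized along a line.

**Theorem 2.** Let $N\ge2$ and $m\ge3$, and let Assumption 2 hold with $K\ne\{0\}$. For every measurable protocol there is a game $\Gamma(a,t)$ in which at least one of the following occurs:

(1) $\operatorname{dist}(\mathbf x^k,X^{\rm opt})$ does not tend to zero in probability;

(2) $\mathbb E\,[\xi(\mathbf x^k)]_{-1}^{1}$ has upper limit $1$ and lower limit $-1$.

In particular, $\mathbf x^k$ does not converge, even in distribution, to a limit supported on $X^{\rm opt}$.

*Proof.* Take $Y$ and $a$ from Proposition 2, and put $\varphi_k(t)=\mathbb E\,[\xi(\mathbf x^k)]_{-1}^1$. Suppose that (1) occurs in none of the games $\Gamma(a,a_j)$. By Proposition 1(d), $\varphi_k(a_j)\to(-1)^j$ for every $j$. The sets

$$U_n^{\pm}=\bigcup_{k\ge n}\{t\in Y:\ \pm\varphi_k(t)>1-1/n\},\qquad n\ge1,$$

are open by continuity. Each $U_n^+$ contains the $a_j$ with even index, and each $U_n^-$ contains those with odd index. All these sets are therefore dense. Since $Y$ is Baire, they have a common point $t$, and (2) occurs in $\Gamma(a,t)$.

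Convergence in distribution to a limit supported on $X^{\rm opt}$ would exclude both (1) and (2). ∎

**Remark 1.** The two proofs use the protocol only through Proposition 2. That proposition holds with $Y=[0,1]$ for any scheme whose $k$th iterate is continuous in $t$ for fixed $a$. By (5), this includes the algorithm of [1] with exact real-valued messages, continuously differentiable $g_i$, a fixed initial point and arbitrary preassigned step-sizes.

To see that Theorem 2 is sharp, a standard penalty argument suffices.

**Proposition 3.** If $g$ is strictly convex with a minimizer, some deterministic measurable protocol satisfies $\mathbf x^k\to\mathbf x^*$ in every game.

*Proof.* Let $D_k=(k^{-2}\mathbb Z)^{mN}\cap[-k,k]^{mN}$. In round $k$, each player writes a table of rounded values of its block of $F$ on $D_k$. The precision is chosen so that the combined table $\hat F$ satisfies $\|\hat F-F\|\le k^{-2}$. The players then play the lexicographically first minimizer $\mathbf x^k$ of $g+k\|\hat F\|$ on $D_k$.

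Let $\mathbf y^k\in D_k$ be nearest to $\mathbf x^*$. Then $\|\mathbf y^k-\mathbf x^*\|=O(k^{-2})$, and

$$g(\mathbf x^k)+k\|F(\mathbf x^k)\|\le g(\mathbf y^k)+k\|F(\mathbf y^k)\|+2/k\ \longrightarrow\ g(\mathbf x^*).$$

Since $g$ is bounded below and has bounded sublevel sets, $\{\mathbf x^k\}$ is bounded and $F(\mathbf x^k)\to0$. Every accumulation point is an equilibrium of cost at most $g(\mathbf x^*)$, and so equals $\mathbf x^*$. ∎

Combining Lemma 1(b), Theorem 2 and Proposition 3 gives an exact boundary.

**Corollary 1.** Let $N\ge2$ and $m\ge3$, and let $g$ be nonconstant, convex and real-analytic with a minimizer. The following are equivalent:

(a) some measurable protocol converges almost surely to an optimal NE in every game that has one;

(b) $g$ is strictly convex.

For quadratic $g$, these conditions are equivalent to strong convexity.

It remains to ask whether measurability is only a convenience of the proof. The next theorem shows that it is not.

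**Theorem 3.** Let $N\ge2$ and $m\ge3$.

(1) Assume the continuum hypothesis. For every $g$ and every positive sequence $r_k\to0$, there is a deterministic protocol with the following property. In every game with $X^{\rm opt}\ne\emptyset$, some $\mathbf x^*\in X^{\rm opt}$ satisfies $\|\mathbf x^k-\mathbf x^*\|\le r_k$ for all large $k$.

(2) Assume (PM). Then Theorems 1 and 2 hold for every deterministic protocol.

(3) If ZFC is consistent, it neither proves nor refutes either of the following statements:

- for $g=\|\mathbf x\|^2$, some deterministic protocol achieves $\|\mathbf x^k-\mathbf x^*\|=O(1/k)$ in every game;
- for $g=\|\bar x\|^2$, some deterministic protocol converges to an optimal NE in every game that has one.

*Proof.* (1) The set $\mathcal C=C^1(\mathbb R^{2m})$ has the cardinality of the continuum. Under the hypothesis, it has a well-order $\preceq$ in which every initial segment is countable. Fix the following objects in advance:

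- for each $f\in\mathcal C$, a sequence $L_0(f),L_1(f),\dots$ listing $\{f':f'\preceq f\}$;
- an injective code $c:\mathcal C\to\{0,1\}^{\mathbb N}$;
- one optimal NE for each game that has one.

In round $k$, every player $j$ first writes the first $k$ bits of $c(f_j)$. Then player $i$ guesses each $f_j$ to be the first entry of its sequence $L(f_i)$ whose code matches these bits. Let $n_i^k$ be the largest index used in its $N$ guesses, with $n_i^k=\infty$ if some guess does not exist.

Player $i$ writes $n_i^k$ and a rational vector within $r_k$ of the chosen optimal NE of the guessed game. It writes the zero vector if there is no such NE. Everyone follows the vector of a player with the smallest $n_i^k$, breaking ties by player index.

Every wrong entry of a sequence is eventually refuted by the bits on the board. If $f_i$ is the $\preceq$-largest of the $N$ costs, all the costs occur in $L(f_i)$. The guesses of player $i$ are then eventually correct, and $n_i^k$ is eventually constant. Otherwise some $f_j$ does not occur in $L(f_i)$, and $n_i^k\to\infty$. Hence, from some round on, everyone follows a player whose guesses are correct.

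(2) Proposition 2 applies, and the proofs of Theorems 1 and 2 are unchanged.

(3) The continuum hypothesis is consistent with ZFC by Gödel's theorem, and it implies both statements by (1). The hypothesis (PM) is consistent with ZFC by [13], and it refutes both statements by (2). ∎

The protocol in part (1) is of course not implementable. It shows that ZFC cannot prove our lower bounds without some regularity condition on the rules.

## IV. A Charging Example

Consider $N\ge2$ electric vehicles that schedule charging and discharging over $m=3$ time slots. Take the social cost used in [1, Sec. IV], with a common price matrix:

$$g_i(x_i,\bar x)=\tfrac12x_i^TUx_i+(C\bar x+b)^Tx_i,\qquad U=U^T\succeq0,\quad U+C+C^T\succ0 .$$

Summing over the vehicles gives

$$g(\mathbf x)=\tfrac12\sum_i(x_i-\bar x)^TU(x_i-\bar x)+\tfrac N2\bar x^T(U+C+C^T)\bar x+Nb^T\bar x .$$

By Corollary 1, a measurable protocol that works in all games exists exactly when $U$ is nonsingular. Even then, Theorem 1 excludes a rate.

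The choice $U=0$, $C=I/N$, $b=0$ gives the load-leveling cost $g=\|\bar x\|^2$. Let $e_1,e_2,u$ be the standard basis. We may take $V_0=\mathbb R^3$, $V_2=\operatorname{span}(e_1,u)$, $V_i=\{0\}$ for $i\ge3$, and $R=2$. At an equilibrium of $\Gamma(a,t)$, only two vehicles are active:

$$x_1=(\xi,\zeta,0),\qquad x_2=(\xi',0,t),\qquad N^2g=(\xi+\xi')^2+\zeta^2+t^2 .$$

If $t$ first occurs in the list $a$ at position $j$, the unique optimal NE is

$$x_1=\big((-1)^j,\ 3-2^{-j},\ 0\big),\qquad x_2=\big(-(-1)^j,\ 0,\ t\big).$$

If $t$ never occurs, the optimal equilibria are $x_1=(\xi,3,0)$ and $x_2=(-\xi,0,t)$ with $|\xi|\le1$.

In the latter case any such $\xi$ would do, but the vehicles cannot settle on one. Take any deterministic measurable protocol that approaches $X^{\rm opt}$ in all these games. By Theorem 2, there is a game in which the two vehicles exchange the roles of charging and discharging in the first slot infinitely often. If either private datum were public, the other side could simply announce an optimal NE to increasing precision.

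## V. Conclusion

For monotone aggregative games with $N\ge2$ and $m\ge3$, no measurable protocol can add a convergence rate to the guarantee of [1]. Among nonconstant convex real-analytic social costs with a minimizer, strong convexity can be relaxed to strict convexity and no further. Both barriers hold although every player knows its own cost completely and an equilibrium is available without communication. For deterministic protocols with arbitrary rules, they are independent of ZFC.

The hard games have one player with infinitely many private parameters and satisfy no uniform error bound. Our results therefore leave room for rates on quadratic games or under growth conditions. The dimensions $m\le2$, and the classification of all nonanalytic convex social costs in this communication model, are not settled here.

## Appendix

*Proof of Lemma 2.* Since $g$ is nonconstant, $K\ne\mathbb R^{mN}$. Unless stated otherwise, we take

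$$V_0=\mathbb R^m,\qquad V_2=\mathbb Ru,\qquad V_i=\{0\}\ \text{ for }i\ge3.$$

With these choices, (a) holds for any orthonormal $e_1,e_2,u$. This settles the case $K=\{0\}$.

Otherwise, choose a nonzero $\mathbf d\in K$ with as few nonzero blocks as possible. Renumber and rescale so that $\|d_1\|=1$. There are three cases.

(1) *The vector $\mathbf d$ has at least two nonzero blocks.* Put $e_1=d_1$. Since $m\ge3$, there are a unit vector $u$ orthogonal to $d_1$ and to $\sum_id_i$, and a unit vector $e_2$ orthogonal to $e_1$ and $u$. Take $V_i=\mathbb Rd_i$ for $i\ge2$. If every $d_i$ is orthogonal to $u$, enlarge $V_2$ to $\operatorname{span}(d_2,u)$.

Some $V_i$ with $i\ge2$ is now not orthogonal to $u$, so (a) holds. Also $\mathbf d\in\mathcal V$ and $\pi(\mathbf d)=(1,0,0)$, which is (c).

For (b), let $\mathbf z\in K\cap\mathcal V$ satisfy $\xi(\mathbf z)=\tau(\mathbf z)=0$. If $V_2$ was enlarged, the condition $\tau(\mathbf z)=0$ removes the added component. Hence $z_i\in\mathbb Rd_i$ for all $i\ge2$. Choose $i\ge2$ with $d_i\ne0$, and write $z_i=sd_i$. The vector $\mathbf z-s\mathbf d\in K$ has fewer nonzero blocks than $\mathbf d$, so it is zero. Then $s=\xi(\mathbf z)=0$, and $\mathbf z=0$.

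(2) *The vector $\mathbf d$ has one nonzero block, and $S=\{v:(v,0,\dots,0)\in K\}$ is not all of $\mathbb R^m$.* Put $e_1=d_1$, choose a unit vector $e_2\perp S$, and choose a unit vector $u\perp e_1,e_2$. Then (a) and (c) hold. A vector as in (b) has the form $(\zeta e_2,0,\dots,0)$, and it belongs to $K$ only if $\zeta=0$.

(3) *The vector $\mathbf d$ has one nonzero block, and $S=\mathbb R^m$.* Since $K$ is a proper subspace, after renumbering the other players there is a unit vector $e_2$ with $(0,e_2,0,\dots,0)\notin K$. Complete it to an orthonormal triple $e_1,e_2,u$. Take $V_0=e_2^\perp$ and $V_2=\operatorname{span}(e_2,u)$. Then

$$\mathcal V=\{(\xi e_1+\zeta e_2,\ -\zeta e_2+\tau u,\ 0,\dots,0):\ \xi,\zeta,\tau\in\mathbb R\}.$$

So (a) holds, and (c) holds with the vector $(e_1,0,\dots,0)$. A vector as in (b) equals $\zeta(e_2,-e_2,0,\dots,0)$. Since $(e_2,0,\dots,0)\in K$, it belongs to $K$ only if $\zeta=0$. ∎
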